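\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator*{\avg}{avg}

\title{Gradient Descent Achieves Robust Memorization at Optimal Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Narrow ReLU networks can memorize any separated dataset robustly, but the known constructions are built by hand. Egosi, Yehudai and Shamir asked whether training can find such networks. We prove that it can. Starting from a suitably scaled random orthogonal initialization, plain gradient descent on Gaussian perturbations of $N$ points in the unit ball of $\R^d$, with classes $\delta$ apart, returns a width $k$ network that is correct on an \emph{entire ball} around every point. The radius matches their construction up to a constant, and neither an adversary nor test-time smoothing is used. The running time is $k^{O(k)}\poly(N,d,1/\delta)$, so a radius independent of $N$ is reached in polynomial time at width $O(\log N/\log\log N)$. With random search in place of noise, and a median of separately trained blocks above logarithmic width, polynomial-time training comes within a constant factor of the least width at which robust memorizers exist, provided that $N\ge d^2$ and this width is at most a small multiple of $d$.
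\end{abstract}

\section{Introduction}

A network memorizes a dataset \emph{robustly} if it returns the correct label throughout a ball of radius $\sigma$ around each data point. Egosi, Yehudai and Shamir \cite{EYS} showed that this requires very little width. For $N$ points in $\R^d$ whose classes are $\delta$ apart, they constructed a ReLU network of width $k$ with
\begin{equation}\label{eq:eys}
\sigma\asymp\delta\sqrt{\tfrac{k-6}{d}}\;N^{-\frac{2}{k-6}}
\end{equation}
(their Theorem 4.4 and Remark 4.7). In particular, logarithmic width gives a radius that does not shrink with $N$. They left open whether networks \emph{trained} by standard methods can memorize robustly, and whether logarithmic width still suffices for them.

The obstacle is that robustness imposes infinitely many constraints, while training sees finitely many inputs. Random perturbations control only the average error, which says little about an exponentially small part of a ball. Adversarial training \cite{Madry} looks for the worst perturbation, but finding it is NP-hard for general ReLU networks \cite{Katz}. Accordingly, the convergence theorems of \cite{Gao,Zhang} bound the loss against whichever adversary is supplied. They yield true robustness when that adversary is optimal, and they need width at least polynomial in $N$.

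We answer the question of \cite{EYS} affirmatively, with guarantees that hold against every perturbation and account for the whole running time. Our contributions are the following:
\begin{itemize}
\item Gradient descent on noisy copies of the data attains the radius \eqref{eq:eys}, up to a constant, in time $k^{O(k)}\poly(N,d,1/\delta)$ (Theorem~\ref{thm:noise}). The network has no skip connections, all of its parameters are trained, and the initialization does not depend on the data. Radius $\Omega(\delta/\sqrt d)$ is therefore reached in polynomial time at width $O(\log N/\log\log N)$ (Corollary~\ref{cor:poly}).
\item Adversarial training with an explicit random search attains the same radius in time $2^{O(k)}\poly(N,d,1/\delta)$, which is polynomial at logarithmic width (Theorem~\ref{thm:search}).
\item A median of such networks attains radius $\Omega(\delta\sqrt{k/d})$ in polynomial time, at every larger width $k\le d$. Together with a lower bound, this shows that for $N\ge d^2$, requiring efficient training costs only a constant factor in width (Theorem~\ref{thm:optimal}).
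\end{itemize}

The main tool is a uniform convergence theorem for kernel gradient descent whose exponent does not depend on the dimension (Theorem~\ref{thm:uniform}). It rests on elliptic regularity, which prevents the training error from concentrating on a small set. Our analysis is in the lazy regime, and the polynomials involved have large degree.

\section{Related Works}

\paragraph{Robust memorization.}
Without robustness, constant width and $\tilde O(\sqrt N)$ parameters suffice to memorize separated data \cite{VYS}. Besides \eqref{eq:eys}, \cite[Theorem 4.5]{EYS} shows that width $k<d$ cannot guarantee a radius above $O(\delta N^{-2/k})$. Kim, Moon and Yun \cite[Proposition 3.2]{KMY} show that for $N>d$ it cannot guarantee a radius above $O(\delta\sqrt{k/d})$, and they also bound the number of parameters. These results concern existence only. We take from \cite{EYS} the use of a random projection as the first layer.

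\paragraph{Robust training.}
Gao et al.\ \cite{Gao} analyzed adversarial training in the neural tangent kernel regime \cite{Jacot,Chizat}, obtaining small robust loss at width exponential in $d$. Zhang et al.\ \cite{Zhang} reduced the width and the number of steps to $\poly(d,(N/\epsilon)^{1/(\delta(\delta-2\sigma))})$. Neither work supplies an efficient worst-case adversary. Gaussian augmentation is the usual way to train for randomized smoothing \cite{Cohen}, where the guarantee applies to a vote over fresh noise at test time. Our guarantee applies to the trained network itself. We are not aware of an earlier polynomial-time guarantee of this kind for gradient training on arbitrary separated data, at a radius independent of $N$.

\paragraph{Training narrow networks.}
Lee, Choi, Ryu and No \cite{Lee} showed that depth can replace width in the tangent kernel argument. They treat gradient flow without robustness, at width $d+2$ for a scalar output, in the limit of infinite depth. Lemma~\ref{lem:net} is a quantitative version of their idea that holds uniformly over inputs. It uses a different initialization, based on the orthogonal ``looks-linear'' scheme of Balduzzi et al.\ \cite{Balduzzi}.

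\paragraph{Uniform error bounds for kernels.}
The kernel that arises here is that of a polyharmonic spline \cite{Duchon}. Uniform rates for kernel regression are usually derived from embedding inequalities \cite{FS}, and local energy arguments have been used for spline interpolation in fixed dimension \cite{HNW}. We use the classical Caccioppoli method \cite{Giaquinta}, applied to the resolvent of the gradient descent operator, and track the dependence on the dimension.

\section{Preliminaries}

\paragraph{Notations.}
We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $B(x,r)$ for a closed Euclidean ball, $e_a$ for a standard basis vector and $[\cdot]_+$ for the ReLU. The letter $C$ denotes a universal constant that may change between occurrences. The constants in $O(\cdot)$ and $\poly(\cdot)$ are universal. Running time counts real arithmetic operations and draws of standard random variables.

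\paragraph{Data Assumptions and Robustness.}
A dataset consists of $N\ge2$ pairs $(x_i,y_i)$ with $x_i\in\R^d$, $\|x_i\|\le1$ and $y_i\in[-1,1]$. For $0<\delta\le2$, it is \emph{$\delta$-separated} if $\|x_i-x_{i'}\|\ge\delta$ whenever $y_i\ne y_{i'}$.

\begin{definition}
A function $f$ is \textbf{$(\sigma,\epsilon)$-robust} on the dataset if $|f(x)-y_i|\le\epsilon$ for every $i$ and every $x\in B(x_i,\sigma)$.
\end{definition}

If there are $C'$ equally spaced labels and $\epsilon=1/(4C')$, then appending a fixed rounding network of width $3$ gives exact robust memorization in the sense of \cite{EYS}. Throughout, $\epsilon,\beta\in(0,\frac12]$ are the accuracy and the failure probability, and
\[
Z=\frac{Nd}{\delta\epsilon\beta}\ge 4 .
\]

\paragraph{Neural Networks.}
A network with $L$ hidden layers of width $k$ is a map $f=\cT_{L+1}\circ[\cdot]_+\circ\cT_L\circ\dots\circ[\cdot]_+\circ\cT_1$ from $\R^d$ to $\R$, where each $\cT_l$ is affine. A \emph{gradient step} on a batch $S$ updates the vector $\theta$ of all weights and biases by
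\[
\theta\leftarrow\theta-\eta\,\nabla_\theta\avg_{(x,y)\in S}\tfrac12\bigl(f_\theta(x)-y\bigr)^2 .
\]

\paragraph{Initialization.}
Let $m\le d$ be odd and let $m+3\le k\le 2m+4$. Put $n=m+2$ and $j=k-n$, so that $1\le j\le n$. A hidden layer stores a vector of $\R^n$ by mirroring $j$ of its coordinates and shifting the others:
\begin{align*}
E(u)&=(u_1,-u_1,\dots,u_j,-u_j,\;u_{j+1}+3,\dots,u_n+3)\in\R^k,\\
D(a)&=(a_1-a_2,\dots,a_{2j-1}-a_{2j},\;a_{2j+1}-3,\dots,a_k-3)\in\R^n .
\end{align*}
Then $D([E(u)]_+)=u$ whenever $\|u\|\le3$.

\begin{definition}\label{def:init}
Let $P\in\R^{m\times d}$ have uniformly random orthonormal rows, and let $Q_1,\dots,Q_L$ be uniformly random $n\times n$ orthogonal matrices, all independent. For an input scale $\tau$ and an output scale $\alpha$, put $u(x)=(\tau Px,1,0)\in\R^n$ and initialize
\[
\cT_1(x)=E(Q_1u(x)),\qquad \cT_l(a)=E(Q_lQ_{l-1}^\top D(a))\ \ (2\le l\le L),\qquad \cT_{L+1}(a)=\alpha\langle Q_Le_n,D(a)\rangle .
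\]
\end{definition}

The initial output is zero. For $k=2m+4$, the layers $2,\dots,L$ follow exactly the orthogonal looks-linear scheme, while $k=m+3$ gives the smallest width.

\section{Main Results}

For a small universal constant $c>0$, define
\begin{equation}\label{eq:sigma}
\sigma_m=c\,\delta\sqrt{\frac md}\,\Bigl(\frac{\beta}{N^2}\Bigr)^{1/m}.
\end{equation}
In all the results below, the hyperparameters (including $L,\tau,\alpha,\eta$) depend only on $N,d,m,k,\delta,\epsilon,\beta$. They and their inverses obey the same bound as the running time. Full proofs are in Appendix~\ref{app:main}.

\subsection{Training With Random Noise}

\emph{Noise augmentation} draws $M$ independent examples $(x_i+\xi,y_i)$, with $i$ uniform and $\xi\sim\mathcal N(0,\gamma^2I_d)$. It takes $T$ gradient steps on this fixed batch and returns the last iterate.

\begin{theorem}\label{thm:noise}
Let $m\le d$ be odd and $m+3\le k\le2m+4$. There are hyperparameters such that, for every $\delta$-separated dataset, noise augmentation at width $k$ runs in time $m^{O(m)}\poly(Z)$ and, with probability at least $1-\beta$, returns a $(\sigma_m,\epsilon)$-robust network.
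\end{theorem}

For constant $\beta$ this recovers \eqref{eq:eys} at every width covered there, since one of $k-6$ and $k-5$ is odd.

\begin{remark}[No dimension reduction]\label{rem:full}
If $m=d$, the proofs of Theorems~\ref{thm:noise} and~\ref{thm:search} give the radius $c\delta$ in place of \eqref{eq:sigma}. An even $d$ can be made odd by appending a zero coordinate.
\end{remark}

\begin{corollary}\label{cor:poly}
At width $O(\log N/\log\log N)$, noise augmentation returns a $(c\delta/\sqrt d,\epsilon)$-robust network in time $\poly(N,d,1/\delta,1/\epsilon)$, with probability at least $0.99$.
\end{corollary}

\subsection{Training With Random Search}

\emph{Random search} is a form of adversarial training. It keeps a set of anchors in $\R^m$, initially $\{Px_1,\dots,Px_N\}$, and repeats the following round.
\begin{enumerate}
\item Draw $M$ independent candidates. For each, choose an anchor $q$ and a radius $\lambda\in\{2^{1-a}\sigma_m:0\le a\le J\}$ uniformly, and then a uniform point $q'\in B(q,\lambda)$.
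\item If $q'$ is within $2\sigma_m$ of some $Px_i$, form the example $(x_i+P^\top(q'-Px_i),\,y_i)$. Otherwise discard it.
\item If the network has error at most $\epsilon_1$ on all these examples, stop. Otherwise take one gradient step on the worst example and add its $q'$ to the anchors.
\end{enumerate}

\begin{theorem}\label{thm:search}
Let $m\le d$ be odd and $m+3\le k\le2m+4$. There are hyperparameters such that, for every $\delta$-separated dataset, with probability at least $1-\beta$ random search at width $k$ stops within time $2^{O(m)}\poly(Z)$ and returns a $(\sigma_m,\epsilon)$-robust network.
\end{theorem}

\subsection{Optimality of the Width}

Above logarithmic width, we train several networks with mutually orthogonal projections $P$ and place them side by side, followed by fixed layers that compute their median. We call the resulting ReLU network an \emph{ensemble}, and allow it to have a single member. Voting over disjoint groups of features is a known defense against sparse attacks \cite{HL}.

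Let $k^*=k^*(N,d,\sigma/\delta)$ be the least width at which any $N$ points of $\R^d$, in two classes at distance at least $\delta$, can be memorized with radius $\sigma$ by some network of any depth.

\begin{theorem}\label{thm:optimal}
There are universal constants $c',C_1,C_2>0$ for which the following holds. For every $\delta$-separated dataset, in time $\poly(N,d,1/\delta,1/\epsilon)$ and with probability at least $0.99$, random search produces:
\begin{enumerate}
\item a $(c'\delta\sqrt{k/d},\epsilon)$-robust ensemble of width at most $k$, for any given $C_1\log N\le k\le d$;
\item a $(\sigma,\epsilon)$-robust ensemble of width at most $C_2k^*$, for any given $\sigma$ with $k^*\le d/C_2$, provided that $N\ge d^2$.
\end{enumerate}
\end{theorem}

Taking $k=d$ in the first part gives a constant fraction of the largest possible radius $\delta/2$. The second part uses the next bound, whose proof combines the null space argument of \cite{EYS} with the trace argument of \cite{KMY}.

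\begin{proposition}\label{prop:lower}
If $k<d<N$ and $\sigma/\delta\ge18\sqrt{k/d}\,(d/N)^{1/(k+1)}$, then $k^*>k$.
\end{proposition}

\subsection{Proof Intuition}

The initial network carries the vector $u(x)$ through a sequence of random rotations. During training, each layer adds a small correction to the last coordinate, and the output reads their sum. Each layer cuts the input space along fresh random hyperplanes, so a deep network has many nearly independent features. The chance that such a hyperplane separates two nearby points is proportional to their distance. The network therefore follows kernel gradient descent in the variable $p=Px$, with the kernel
\begin{equation}\label{eq:K}
K(p,q)=\Lambda-\|p-q\|
\end{equation}
for a large constant $\Lambda$. Since $P$ does not expand perturbations, it remains to control the kernel predictor on balls in $\R^m$.

Standard arguments make its error $v$ small in $L^2$. However, the function space of $K$ has smoothness $(m+1)/2$, which is barely enough for continuity. Interpolation gives only $\|v\|_\infty\lesssim\|v\|_{L^2}^{1/(m+1)}\|v\|_K^{m/(m+1)}$. As $\|v\|_K$ can be of order $\sqrt N$, this route costs time $N^{\Omega(m)}$, which is polynomial only at constant width.

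We use instead that $K$ is a fundamental solution of $(-\Delta)^{(m+1)/2}$, which is a local operator when $m$ is odd. The error of gradient descent is a contour integral of resolvents. Where the label is constant, each resolvent solves a homogeneous elliptic equation, and a solution of this equation is bounded pointwise by its local $L^2$ norm alone. This gives Theorem~\ref{thm:noise}.

For Theorem~\ref{thm:search}, the kernel predictor is analytic away from the examples used so far. A large error at one point then forces a detectable error on a $2^{-O(m)}/\poly(Z)$ fraction of some ball around an anchor, and the search finds it.

\section{From Average Error to Worst-Case Error}\label{sec:kernel}

Let $m$ be odd, $s=(m+1)/2$ and $\cB=B(0,2)\subset\R^m$. Let $\Lambda\ge4m$ and $h=1/(4\Lambda)$, and let $K$ be as in \eqref{eq:K}. Fix $0<r\le1/8$ and points $p_1,\dots,p_N$ in the unit ball of $\R^m$ such that
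\begin{equation}\label{eq:sep}
\|p_i-p_{i'}\|>4r\quad\text{whenever }y_i\ne y_{i'} .
\end{equation}
Let $\Omega=\bigcup_iB(p_i,r)$, and let $Y:\Omega\to\R$ equal $y_i$ on $B(p_i,r)$. None of the bounds below depends on $\Lambda$. The proofs are in Appendix~\ref{app:kernel}.

\begin{lemma}\label{lem:kernel}
The kernel $K$ is positive semidefinite on $\cB$, and $0\le K\le\Lambda$ there. Its reproducing kernel Hilbert space contains a function $F^*$ with $F^*=Y$ on $\Omega$ and $\|F^*\|_K^2\le\Phi:=C^mN/r$.
\end{lemma}

The next estimate is the core of the argument. Its constant does not depend on the size or the smoothness of the coefficient $\varrho$.

\begin{lemma}\label{lem:interior}
Let $U$ be the interior of $\cB$ and let $\varrho\ge0$ be bounded and measurable on $U$. Let $\lambda\in\mathbb C\setminus\{0\}$ satisfy $|\arg\lambda|\ge\pi/4$. If $v\in L^2(U;\mathbb C)$ is continuous and $(-\Delta)^sv=\lambda\varrho v$ in the sense of distributions, then
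\[
\sup_{B(0,1)}|v|\le(2m)^{Cm}\,\|v\|_{L^2(U)} .
\]
\end{lemma}

\begin{theorem}\label{thm:uniform}
Let $0<\sigma\le r/2$ and $0<\varrho_0\le1$. Let $\mu$ be a probability measure on $\Omega$ with a bounded density that is at least $\varrho_0\sigma^{-m}$ on every $B(p_i,2\sigma)$. Put $\cK v=\int K(\cdot,q)v(q)\,d\mu(q)$, and define functions on $\cB$ by $F_0=0$ and $F_{t+1}=F_t-h\cK(F_t-Y)$. If $hT\ge1$, then
\[
\max_i\ \sup_{p\in B(p_i,\sigma)}|F_T(p)-y_i|\le(2m)^{Cm}\sqrt{\frac{\Phi}{\varrho_0\,hT}} .
\]
\end{theorem}

For random search we use the following extrapolation inequality.

\begin{lemma}\label{lem:extra}
Let $F=b_0+\sum_{t\ge1}b_t\|\cdot-q_t\|$ be a finite sum with $q_t\in\cB$ and $\sum_{t\ge1}|b_t|\le A_0$. Let $p\in\cB$ be at distance at least $\rho>0$ from every $q_t$. Then for every integer $\ell\ge1$ and every $\|\xi\|\le\rho/250$,
\[
|F(p)|\le11^\ell\Bigl(\max_{0\le a\le\ell}\bigl|F\bigl(p+\tfrac{\ell+a}{2\ell}\,\xi\bigr)\bigr|+A_0\,250^{-\ell}\Bigr).
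\]
\end{lemma}

\section{Conclusion}

Gradient descent finds robust memorizers that are as narrow as the hand-built ones, and random noise alone is enough to make them robust against every perturbation.

Three questions remain. First, at width $\log N$ our bound for noise augmentation is $N^{O(\log\log N)}$, and we obtain polynomial time there only with random search. Second, above logarithmic width our polynomial-time result trains blocks separately, and we do not know whether joint training has the same guarantee. Third, the small input scale and large output scale keep the network in the lazy regime. Our results say nothing about feature learning or about initialization with independent Gaussian weights.

\appendix

\section{Proofs of the Main Results}\label{app:main}

Let $\cX=B(0,2)\subset\R^d$ and $p_i=Px_i$, and put
\[
r=\frac{\delta}{16}\sqrt{\frac md}\Bigl(\frac\beta{N^2}\Bigr)^{1/m},\qquad \sigma=\sigma_m=c_0r ,
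\]
where $c_0=16c\le1/2$ is fixed below. For Theorems~\ref{thm:noise} and~\ref{thm:search} we prove that the returned network satisfies
\begin{equation}\label{eq:goal}
|f(x)-y_i|\le\epsilon\quad\text{for all $i$ and all $x\in\cX$ with }\|Px-p_i\|\le\sigma .
\end{equation}
This implies that it is $(\sigma,\epsilon)$-robust.

\subsection{Reduction to the Kernel}

\begin{lemma}\label{lem:proj}
Condition \eqref{eq:sep} holds with probability at least $1-\beta/4$.
\end{lemma}

\begin{proof}
For a unit vector $v$ and $0<t<1$, we have $\Pr(\|Pv\|\le t\sqrt{m/d})\le(\sqrt e\,t)^m$ by \cite[Lemma 2.2]{DG}. Take $t=\frac14(\beta/N^2)^{1/m}$ and sum over at most $N^2/2$ pairs.
\end{proof}

If $m=d$, then \eqref{eq:sep} always holds with $r=\delta/16$. The proofs use only \eqref{eq:sep} and $Z^{-C}\le r\le\frac\delta{16}\sqrt{m/d}$, which justifies Remark~\ref{rem:full}. From now on we fix $P$ satisfying \eqref{eq:sep}.

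The next lemma, proved in Appendix~\ref{app:net}, contains everything we need about the network. A slab of width $\omega$ is the region between two parallel hyperplanes at distance $\omega$.

\begin{lemma}\label{lem:net}
Let $0<\tau\le1/(2n)$, $A\ge1$ and $0<\omega<1$. Put $\Lambda=\pi n/(j\tau)\ge 4m$ and $h=1/(4\Lambda)$. There is a depth $L\le\poly(n,A,1/\tau,1/\beta)$, independent of $\omega$, and there are $\alpha,1/\eta\le\poly(n,A,1/\tau,1/\beta,1/\omega)$, such that the following holds with probability at least $1-\beta/4$.

The matrices $Q_l$ determine a union $\cE\subset\R^m$ of at most $nL$ slabs of width $\omega$ with this property. Take gradient steps from the initialization on any batches $S_0,S_1,\dots$ whose inputs $x'$ satisfy $x'\in\cX$ and $Px'\notin\cE$. Let $f_t$ be the network before step $t$, and let $R_t=\avg_{S_t}|f_t(x')-y'|$. If $R_0+\dots+R_t\le A$, then for all $x\in\cX$,
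\begin{equation}\label{eq:step}
\Bigl|f_{t+1}(x)-f_t(x)+h\avg_{(x',y')\in S_t}\bigl(f_t(x')-y'\bigr)K(Px,Px')\Bigr|\le Cn\tau h\,(1+R_t).
\end{equation}
\end{lemma}

\subsection{Training With Random Noise}

\begin{proof}[Proof of Theorem~\ref{thm:noise}]
\emph{Hyperparameters.} Let $Z_1=(2m)^mZ$, so that $\ln Z_1\ge m$, and let $\gamma=\sigma/\sqrt{\ln Z_1}$. Let $\mu$ be the law of $p_i+P\xi$ conditioned on $\|P\xi\|\le r$. On each $B(p_i,2\sigma)$ its density is at least
\[
N^{-1}(2\pi\gamma^2)^{-m/2}\exp(-2\sigma^2/\gamma^2)\ge\varrho_0\sigma^{-m},\qquad\varrho_0:=N^{-1}(2\pi)^{-m/2}Z_1^{-2}.
\]
By Theorem~\ref{thm:uniform}, there is $1\le H\le Z_1^C$, independent of $\Lambda$ and $c_0$, such that $hT\ge H$ implies
\begin{equation}\label{eq:pop}
|F_T-y_i|\le\epsilon/2\quad\text{on every }B(p_i,\sigma).
\end{equation}
Let $\tau=\epsilon/(C_3nH^2)$ for a large constant $C_3$. This fixes $\Lambda$ and $h$. Put
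\[
T=\lceil H/h\rceil,\qquad A=2T,\qquad M=\lceil8T\Lambda^2/(\beta\tau^2)\rceil .
\]
Then $hT\le2H$, and $M\le Z_1^C$ with $C$ independent of $c_0$. We can therefore fix a universal $c_0$ such that $2MZ_1^{-1/(8c_0^2)}\le\beta/8$. Take $L,\alpha,\eta$ from Lemma~\ref{lem:net} with $\omega=\beta\gamma/(8MnL)$. All these quantities, and the running time, are at most $Z_1^C$.

\emph{Events for the sample.} We have $\gamma\sqrt m\le r/2$ and $\gamma\sqrt d\le1/2$. By Gaussian concentration, each of the inequalities $\|P\xi\|\le r$ and $\|\xi\|\le1$ fails with probability at most $\exp(-r^2/(8\gamma^2))=Z_1^{-1/(8c_0^2)}$. So both hold for all $M$ examples, except with probability $\beta/8$. A projected example lies in a given slab with probability at most $\omega/\gamma$. So all of them avoid $\cE$, except with probability $\beta/8$.

Conditioned on $\|P\xi\|\le r$ for all examples, their projections are independent with law $\mu$. Let $\widehat\cK$ be the analogue of $\cK$ for their empirical measure. Since $0\preceq h\cK\preceq I$ on $L^2(\mu)$, we have $\|F_t-Y\|_{L^2(\mu)}\le1$. Using $\|\cdot\|_\infty^2\le\Lambda\|\cdot\|_K^2$ and the variance of an average in a Hilbert space,
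\[
\EE\,\bigl\|(\widehat\cK-\cK)(F_t-Y)\bigr\|_\infty^2\le\Lambda^2/M .
\]
Hence, except with probability $\beta/8$,
\begin{equation}\label{eq:sample}
\bigl\|(\widehat\cK-\cK)(F_t-Y)\bigr\|_\infty\le\tau\qquad\text{for all }t<T .
\end{equation}
Together with Lemmas~\ref{lem:proj} and~\ref{lem:net}, the total failure probability is below $\beta$. Assume that none of these failures occurs.

\emph{Comparison.} Write $\|\cdot\|_S$ for the root mean square over the batch. The map $I-h\widehat\cK$ does not increase this norm. Since $f_0=0$, induction with \eqref{eq:step} gives $\|f_t-y\|_S\le1+Cn\tau ht\le2$ for all $t\le T$. In particular, the condition $R_0+\dots+R_t\le A$ holds at each step of the induction.

Let $G_t=f_t-F_t\circ P$. By \eqref{eq:step} and \eqref{eq:sample}, uniformly on $\cX$,
\[
G_{t+1}(x)=G_t(x)-h\avg_{x'}K(Px,Px')G_t(x')+O(n\tau h).
\]
Evaluating on the batch gives $\|G_t\|_S\le Cn\tau H$. Next, $K(\cdot,q)$ varies by at most $4$ on $\cB$. So each step increases $\sup_\cX G_t-\inf_\cX G_t$ by at most $4h\|G_t\|_S+Cn\tau h$, and after $T$ steps this difference is at most $Cn\tau H^2$. Some example has $|G_T|\le\|G_T\|_S$. Therefore $\sup_\cX|G_T|\le Cn\tau H^2\le\epsilon/2$. With \eqref{eq:pop}, this proves \eqref{eq:goal}.
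\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:poly}]
Let $\beta=0.01$ and let $m$ be the least odd integer with $m^{m/2}\ge N^2/\beta$. Then $m=O(\log N/\log\log N)$, $m^m\le\poly(N)$ and $\sigma_m\ge c\delta/\sqrt d$. Apply Theorem~\ref{thm:noise} if $m\le d$, and Remark~\ref{rem:full} otherwise.
\end{proof}

\subsection{Training With Random Search}

\begin{proof}[Proof of Theorem~\ref{thm:search}]
\emph{Hyperparameters.} For a large constant $C_4$, put
\[
\ell=\Bigl\lceil\log_2\frac{32\Phi}{\epsilon^2}\Bigr\rceil,\quad \epsilon_1=\frac{\epsilon}{8\cdot11^{\ell}},\quad A_0=\frac{\Phi}{\epsilon_1},\quad \tau=\frac{\epsilon_1^3}{C_4n\Phi},\quad A=\frac{A_0}h,\quad T=\Bigl\lceil\frac{\Phi}{h\epsilon_1^2}\Bigr\rceil .
\]
Let $J\ge1$ be the least integer for which $\rho_0:=2^{-J}\sigma\le\epsilon/(4A_0)$. Put
\[
\pi_0=\frac{2000^{-m}}{(N+T)(J+1)(\ell+1)},\qquad M=\Bigl\lceil\frac1{\pi_0}\ln\frac{4(T+1)}\beta\Bigr\rceil,\qquad\omega=\frac{\beta\rho_0}{4(T+1)MnLm},
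\]
with $L,\alpha,\eta$ from Lemma~\ref{lem:net}. These quantities and their inverses are at most $(2^mZ)^C$.

Given the past, a candidate has one-dimensional marginals of density at most $m/\rho_0$. So, except with probability $\beta/4$, no candidate of the first $T+1$ rounds lies in $\cE$. The next two steps apply as long as this is the case.

\emph{The number of steps.} We use the standard potential argument for online least squares \cite{CLW}. Let $q_t$ be the projection of the example used in step $t$, and let $b_t$ be the signed error of $f_t$ on it, so that $|b_t|>\epsilon_1$. Define $F_0=0$ and $F_{t+1}=F_t-hb_tK(\cdot,q_t)$. We claim that
\begin{equation}\label{eq:inv}
\|F_t-F^*\|_K^2+h\sum_{t'<t}b_{t'}^2\le\Phi,\qquad\sup_\cX|f_t-F_t\circ P|\le\epsilon_1/4 .
\end{equation}
Both inequalities hold for $t=0$. Suppose they hold for $t$. Since $q_t\in\Omega$, we have $b_t\,(F_t-F^*)(q_t)\ge\frac34b_t^2$, and so
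\[
\|F_{t+1}-F^*\|_K^2\le\|F_t-F^*\|_K^2-\tfrac32hb_t^2+h^2\Lambda b_t^2\le\|F_t-F^*\|_K^2-hb_t^2 .
\]
This is the first inequality for $t+1$. It implies $h\sum_{t'\le t}|b_{t'}|\le A_0$ and $h(t+1)\le\Phi/\epsilon_1^2$. Hence Lemma~\ref{lem:net} applies, and summing \eqref{eq:step} bounds $|f_{t+1}-F_{t+1}\circ P|$ by $Cn\tau\Phi/\epsilon_1^2\le\epsilon_1/4$. This proves \eqref{eq:inv} and shows that at most $T$ steps are taken.

\emph{The search does not stop early.} Suppose that $f_t$ violates \eqref{eq:goal} at $x$ and $i$, and put $p=Px$. Then $|F_t(p)-y_i|>3\epsilon/4$. Let $\rho$ be the larger of $\rho_0$ and the distance from $p$ to the nearest anchor. Since $p_i$ is an anchor, $\rho\le\sigma$. We claim that the set
\[
\mathcal V=\{q\in B(p,\rho/250):|F_t(q)-y_i|>2\epsilon_1\}
\]
fills at least a $2^{-m}/(\ell+1)$ fraction of $B(p,\rho/250)$.

If $\rho=\rho_0$, it is the whole ball, because $F_t$ is $A_0$-Lipschitz. Otherwise apply Lemma~\ref{lem:extra} to $F_t-y_i$. We have $11^\ell A_0250^{-\ell}\le8\Phi2^{-\ell}/\epsilon\le\epsilon/4$. So for every $\|\xi\|\le\rho/250$, at one of the $\ell+1$ points $p+\frac{\ell+a}{2\ell}\xi$ the error exceeds $11^{-\ell}\epsilon/2=4\epsilon_1$. Some index $a$ works for a $1/(\ell+1)$ fraction of all $\xi$, and scaling by $\frac{\ell+a}{2\ell}$ multiplies volume by at least $2^{-m}$. The claim follows.

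One of the allowed radii lies in $[2\rho,4\rho]$, and the ball of this radius around the nearest anchor contains $\mathcal V$. Each candidate therefore lands in $\mathcal V$ with probability at least $\pi_0$. Such a candidate is within $2\sigma$ of $p_i$. It receives the label $y_i$ by \eqref{eq:sep}, and its error exceeds $\epsilon_1$ by \eqref{eq:inv}. So the probability of stopping in this round is at most $(1-\pi_0)^M\le\beta/(4(T+1))$. Summing over the rounds and adding the three other failure probabilities gives at most $\beta$.
\end{proof}

\subsection{Optimality of the Width}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
In both datasets below, the origin has label $0$ and all other points have label $1$. Further distant points can be added to reach size $N$. Given a network of width at most $k$, let $\Pi$ be the orthogonal projection onto the row space of its first layer. It suffices to find a data point $x\ne0$ with $\|\Pi x\|\le\sigma$, because the network then takes the same value at $0$ and at $x-\Pi x\in B(x,\sigma)$.

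Let $t=9(d/N)^{1/(k+1)}$. If $t>1/2$, take the points $e_1,\dots,e_d$ and $\delta=1$. Since $\sum_a\|\Pi e_a\|^2\le k$, one of them has $\|\Pi e_a\|\le\sqrt{k/d}\le\sigma$.

If $t\le1/2$, choose $G=\lfloor d/(k+1)\rfloor\ge d/(4k)$ disjoint blocks of $k+1$ coordinates. In each block take all points of $\frac t{\sqrt{k+1}}\mathbb Z^{k+1}$ with norm in $[\frac12,\frac32]$, and let $\delta=1/2$. Comparing volumes with a ball of radius $2$ shows that a block has at most $(9/t)^{k+1}=N/d$ points. In some block, $\sum_a\|\Pi e_a\|^2\le k/G$. By dimension counting, the span of this block contains a unit vector $v$ with $\Pi v=0$. Round the coordinates of $v$ to adjacent lattice values, independently and without bias. The result $x$ is within $t$ of $v$, so it is a data point, and
\[
\EE\|\Pi x\|^2\le\frac{t^2}{4(k+1)}\cdot\frac kG\le\frac{t^2k}{d}\le\sigma^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:optimal}]
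Let $\beta=1/400$. For the first part, let $m$ be the least odd integer above $\log_2(N^2/\beta)$. Choose $C_1$ so that $m+3\le C_1\log N$, and let $G=\lfloor k/(m+3)\rfloor$. Then $k/4\le Gm\le d$. Let $P_1,\dots,P_G$ be disjoint blocks of $m$ rows of one uniformly random orthogonal matrix. Train one network of width $m+3$ for each block as in Theorem~\ref{thm:search}, stopping it at the time bound. By Markov's inequality, with probability at least $0.99$ fewer than $G/4$ of them violate \eqref{eq:goal}.

Let $\|x-x_i\|\le\sigma_m\sqrt G/2$, a radius that is at least $c'\delta\sqrt{k/d}$ and at most $1$. Since $\sum_g\|P_g(x-x_i)\|^2\le\|x-x_i\|^2$, fewer than $G/4$ blocks have $\|P_g(x-x_i)\|>\sigma_m$. So more than half of the outputs are within $\epsilon$ of $y_i$, and so is their median. To compute it, replace each output $f$ by $[f+2]_+$, sort using $\min(a,b)=a-[a-b]_+$ and $\max(a,b)=b+[a-b]_+$, and subtract $2$ from a middle value. This needs width at most $2G\le k$.

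For the second part, Proposition~\ref{prop:lower} and $N\ge d^2$ give
\[
\sigma/\delta<18\sqrt{k^*/d}\;N^{-1/(4k^*)} .
\]
Let $k=C_2k^*$ for a large integer $C_2$. If $k\ge C_1\log N$, the first part gives a radius above $\sigma$. Otherwise apply Theorem~\ref{thm:search} with the largest odd $m\le k-3$. Its running time is polynomial, and $\sigma_m\ge c\beta\delta\sqrt{m/d}\,N^{-2/m}\ge\sigma$.
\end{proof}

\section{Proofs for Section~\ref{sec:kernel}}\label{app:kernel}

We write $\nabla^av$ for the full tensor of derivatives of order $a$, so that $\|\nabla^av\|_{L^2}=\|\,\|\xi\|^a\hat v\,\|_{L^2}$ for the unitary Fourier transform. We use the classical identity
\begin{equation}\label{eq:fund}
(-\Delta)^s\bigl(-\|\cdot\|\bigr)=c_m\,\delta_0,\qquad c_m=2^m\pi^{s-1}(s-1)! ,
\end{equation}
where $\delta_0$ is the Dirac mass. It follows by iterating $\Delta\|p\|^a=a(a+m-2)\|p\|^{a-2}$ until the fundamental solution of the Laplacian is reached.

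\begin{proof}[Proof of Lemma~\ref{lem:kernel}]
Let $v$ be a uniform unit vector. Then $\|p\|=a_m\EE|\langle v,p\rangle|$, where $1/a_m=\EE|v_1|\ge\EE v_1^2=1/m$. For $t,t'\in[-2,2]$, the number $4-|t-t'|$ is the inner product of the indicators of $[t,t+4]$ and $[t',t'+4]$. Hence
\[
K(p,q)=(\Lambda-4a_m)+a_m\EE\bigl(4-|\langle v,p-q\rangle|\bigr)
\]
is positive semidefinite. The bounds on $K$ are immediate.

Let $Y_0$ equal $y_i$ on each $B(p_i,2r)$ and zero elsewhere, which is consistent by \eqref{eq:sep}. Let $\varphi$ be the probability density proportional to $[1-\|p\|^2/r^2]_+^{2m+1}$, and put $F^*=Y_0*\varphi$. Then $F^*$ has $m+1$ continuous derivatives, is supported inside $\cB$, and equals $Y$ on $\Omega$.

With $\nu=5m/2+1$, the characteristic function of $\varphi$ is $\Gamma(\nu+1)(2/(r\|\xi\|))^\nu J_\nu(r\|\xi\|)$, where $J_\nu$ is the Bessel function \cite[Chapter IV]{SW}. Since $|J_\nu|\le1$ and $\Gamma(\nu+1)\le\nu^\nu$, its modulus is at most
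\[
\min\bigl\{1,(2\nu/(r\|\xi\|))^\nu\bigr\}\le\bigl(7m/(r\|\xi\|)\bigr)^s .
\]
So $\|\nabla^sF^*\|_{L^2}\le(7m/r)^s\|Y_0\|_{L^2}$.

The function $\psi=c_m^{-1}(-\Delta)^sF^*$ has integral zero, so \eqref{eq:fund} gives $F^*=\int K(\cdot,q)\psi(q)\,dq$. Therefore
\[
\|F^*\|_K^2=\int\psi F^*=\frac{\|\nabla^sF^*\|_{L^2}^2}{c_m}\le\frac{(7m/r)^{m+1}N\vol B(0,2r)}{c_m}\le\frac{C^mN}r .
\]
The last step uses $c_m\ge(m/C)^{m/2}$ and $\vol B(0,1)\le(C/m)^{m/2}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:interior}]
Normalize $\|v\|_{L^2(U)}=1$. Since $(-\Delta)^sv\in L^2(U)$, interior regularity for elliptic operators with constant coefficients gives $v\in W^{2s,2}_{\rm loc}(U)$.

\emph{Cutoffs.} Let $r_i=\frac32-\frac1{2i}$ for $i\ge1$. We construct smooth functions $0\le\chi_i\le1$, equal to $1$ on $B(0,r_i)$ and supported in the interior of $B(0,r_{i+1})$, such that pointwise
\[
\|\nabla^a\chi_i\|,\ \|\nabla^a(\chi_i^2)\|\le A_i^a\quad(0\le a\le s),\qquad A_i=Cm^2i^2 .
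\]
Let $\rho=(r_{i+1}-r_i)/(3s)$. Mollifying the uniform density on $B(0,\rho/2)$ gives a smooth density supported in $B(0,\rho)$ whose gradient has $L^1$ norm at most $2m/\rho$. Convolve $s$ copies of it with the indicator of $B(0,(r_i+r_{i+1})/2)$. Placing each derivative on a different copy bounds $\nabla^a\chi_i$, and the Leibniz rule then bounds $\nabla^a(\chi_i^2)$.

\emph{A recursion.} Let $X_i=\|\nabla^s(\chi_iv)\|_{L^2}$. We claim that
\begin{equation}\label{eq:rec}
X_i\le\max\bigl\{X_{i+1}/2,\ (26sA_i)^s\bigr\}.
\end{equation}
Put $w=\chi_{i+1}v$, which equals $v$ near the support of $\chi_i$. By Plancherel's theorem and H\"older's inequality, $\|\nabla^{s-a}w\|_{L^2}\le X_{i+1}^{1-a/s}$. For $\psi\in\{\chi_i,\chi_i^2\}$, the Leibniz rule gives
\begin{equation}\label{eq:comm}
\|\nabla^s(\psi w)-\psi\nabla^sw\|_{L^2}\le\sum_{a=1}^s\binom saA_i^aX_{i+1}^{1-a/s}=\bigl(X_{i+1}^{1/s}+A_i\bigr)^s-X_{i+1}.
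\end{equation}
If $X_{i+1}\le(25sA_i)^s$, this yields $X_i\le(26sA_i)^s$. Otherwise the right side of \eqref{eq:comm} is at most $(\exp(1/25)-1)X_{i+1}\le X_{i+1}/24$. In that case, test the equation against $\chi_i^2v$:
\[
I:=\langle\nabla^sw,\nabla^s(\chi_i^2w)\rangle_{L^2}=\lambda\int\varrho\,\chi_i^2|v|^2 .
\]
So $I$ lies on the ray $\lambda[0,\infty)$, and the assumption on $\arg\lambda$ gives $|I-X_i^2|\ge X_i^2/\sqrt2$. On the other hand, comparing both $I$ and $X_i^2$ with $\|\chi_i\nabla^sw\|_{L^2}^2$ by means of \eqref{eq:comm} gives
\[
|I-X_i^2|\le\bigl(\tfrac1{24}+\tfrac2{24}+\tfrac1{24^2}\bigr)X_{i+1}^2\le\tfrac17X_{i+1}^2 .
\]
Hence $X_i\le X_{i+1}/2$, which proves \eqref{eq:rec}.

\emph{Iteration.} Since $v\in W^{s,2}(B(0,3/2))$, the sequence $X_i$ grows at most polynomially, so $2^{-i}X_i\to0$. Iterating \eqref{eq:rec} gives
\[
X_1\le\sup_{i\ge1}2^{1-i}(26sA_i)^s\le(2m)^{Cm}.
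\]
Finally, $\int_{\R^m}(1+\|\xi\|^{m+1})^{-1}d\xi$ is at most twice the area of the unit sphere, and hence at most $C$. Fourier inversion and the Cauchy--Schwarz inequality give $\|\chi_1v\|_\infty\le C(1+X_1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
Let $H=hT$ and let $\varrho$ be the density of $\mu$. On complex continuous functions on $\Omega$, the operator $\cK$ is compact and has norm at most $\Lambda$. Its nonzero eigenvalues are also eigenvalues on $L^2(\mu)$, where it is positive semidefinite. So its spectrum lies in $[0,\Lambda]$. For $z\notin[0,\Lambda]$ put $v_z=z(z-\cK)^{-1}Y$, that is,
\begin{equation}\label{eq:res}
v_z=Y+z^{-1}\cK v_z .
\end{equation}
Cauchy's formula gives, at every point of $\Omega$,
\begin{equation}\label{eq:cauchy}
Y-F_T=(I-h\cK)^TY=\frac1{2\pi\mathrm i}\oint(1-hz)^T\,v_z\,\frac{dz}z .
\end{equation}
We use the contour made of the arc $\{|z|=1/H,\ |\arg z|\ge\pi/4\}$, the two segments $\{\arg z=\pm\pi/4,\ 1/H\le|z|\le2\sqrt2\Lambda\}$, and the vertical segment on $\operatorname{Re}z=2\Lambda$ that joins their ends.

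\emph{The resolvent for $|\arg z|\ge\pi/4$.} Put $a=\|v_z\|_{L^2(\mu)}^2$ and $a'=\langle\cK v_z,v_z\rangle_{L^2(\mu)}/|z|\ge0$. Pairing \eqref{eq:res} with $v_z$ gives
\[
\frac{\max(a,a')}{\sqrt2}\le\Bigl|a-\frac{|z|}za'\Bigr|=|\langle Y,v_z\rangle_{L^2(\mu)}|=|\langle F^*,\cK v_z\rangle_K|\le\sqrt{\Phi|z|a'} .
\]
Hence $a\le2\Phi|z|$. Inside $B(p_i,2\sigma)$ the function $Y$ is constant, so \eqref{eq:res} and \eqref{eq:fund} give $(-\Delta)^sv_z=c_mz^{-1}\varrho\,v_z$ there. After rescaling by $\sigma$, Lemma~\ref{lem:interior} yields
\[
\sup_{B(p_i,\sigma)}|v_z|\le(2m)^{Cm}\sigma^{-m/2}\|v_z\|_{L^2(B(p_i,2\sigma))}\le(2m)^{Cm}\sqrt{2\Phi|z|/\varrho_0}.
\]

\emph{The integral.} On the arc, $|1-hz|^T\le(1+1/T)^T\le3$. On the slanted segments $h|z|\le1/\sqrt2$, so $|1-hz|^2\le1-h|z|/\sqrt2$ and $|1-hz|^T\le\exp(-H|z|/3)$. The integral of $|1-hz|^T|z|^{-1/2}$ over these three pieces is therefore at most $C/\sqrt H$.

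On the vertical segment, $|1-hz|\le1/\sqrt2$. Also $|z|\ge2\Lambda$, so \eqref{eq:res} gives $\|v_z\|_\infty\le2$. This piece contributes at most $C2^{-T/2}\le C/\sqrt H$ to \eqref{eq:cauchy}. Adding the contributions proves the theorem.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:extra}]
We may assume $\xi\ne0$. Let $v=p-q_t$. Both roots of the polynomial $\|v\|^2+2z\langle v,\xi\rangle+z^2\|\xi\|^2$ have modulus $\|v\|/\|\xi\|\ge250$. So $z\mapsto\|v+z\xi\|$ extends analytically to the disc $|z|<250$, where its modulus is at most $2\|v\|\le8$. By Cauchy's estimates, its Taylor polynomial of degree $\ell$ has error at most $8\sum_{a>\ell}250^{-a}\le250^{-\ell}$ on $[0,1]$.

Hence there is a polynomial of degree at most $\ell$ that equals $F(p)$ at $0$ and is within $A_0250^{-\ell}$ of $F(p+z\xi)$ on $[0,1]$. Express its value at $0$ by Lagrange interpolation at the nodes $\frac{\ell+a}{2\ell}$. The absolute values of the weights sum to at most
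\[
\sum_{a=0}^\ell\frac{(2\ell)^\ell}{a!\,(\ell-a)!}=\frac{(4\ell)^\ell}{\ell!}\le11^\ell .\qedhere
\]
\end{proof}

\section{Proof of Lemma~\ref{lem:net}}\label{app:net}

Let $E_0$ be the linear part of $E$. Then $E_0^\top$ is the linear part of $D$, and both have operator norm at most $\sqrt2$. For $x\in\cX$, let $z_l$ and $a_l=[z_l]_+$ be the preactivations and activations, with $a_0=x$, and let $\bar a_l=(a_l,1)$. A superscript $0$ refers to the initialization. We have $1\le\|u(x)\|\le2$, $z_l^0=E(Q_lu(x))$ and $\|\bar a_l^0\|\le6\sqrt n$.

Let $\Sigma_l$ be the diagonal matrix indicating the positive entries of $z_l^0$, and put $g_l=\Sigma_lE_0Q_le_n$, so that $\|g_l\|\le1$. Define a feature vector and rescaled parameters by
\[
\phi(x)=\frac1{\sqrt{L-1}}\Bigl(g_l(\bar a_{l-1}^0)^\top\Bigr)_{l=2}^L,\qquad w=\alpha\sqrt{L-1}\,(\theta-\theta^0),
\]
where $\phi$ has zero blocks for the layers $1$ and $L+1$. The vector $\phi(x)$ depends only on $p=Px$, and its norm is at most $6\sqrt n$. Put
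\[
b=2+9(n-j),\qquad\eta=\frac1{4b\alpha^2(L-1)},\qquad R=7\sqrt nA .
\]
For a large constant $C_5$, choose in order
\[
\zeta=\Bigl(\frac{\tau^2}{C_5n^3R}\Bigr)^2,\quad L=\Bigl\lceil\frac{C_5m}{\zeta^2}\ln\frac5{\zeta\beta}\Bigr\rceil,\quad\zeta_1=\frac\beta{8Ln^2},\quad\zeta_0=\frac{\omega\zeta_1}8,\quad\alpha=\frac{C_5nR^2}{\zeta_0}.
\]
Note that $\zeta_0\le\zeta$. We use twice that a coordinate of a uniform unit vector in $\R^n$ lies in $[-t,t]$ with probability at most $t\sqrt n$.

\paragraph{Step 1: the expected kernel.}
Fix $x,x'\in\cX$, and mark the quantities of $x'$ by a prime. The angle $\vartheta$ between $u=u(x)$ and $u'$ is $\tau\|p-p'\|+O(\tau^2)$. Let $q$ be a row of $Q_l$. Since $u_n=u'_n=0$, the signs of $\langle q,u\rangle$ and $\langle q,u'\rangle$ are independent of $q_n$, and they differ with probability $\vartheta/\pi$. As $\EE q_n^2=1/n$,
\[
\EE\langle g_l,g_l'\rangle=1-\frac{j\vartheta}{\pi n}=\frac{K(p,p')}\Lambda+O(\tau^2).
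\]
For $l\ge1$ we have $\EE\|\bar a_l^0\|^2=1+\|u\|^2+9(n-j)=b+O(\tau^2)$ and $\|a_l^0-a_l'^0\|\le\|u-u'\|\le4\tau$. Polarization gives $\EE\langle\bar a_l^0,\bar a_l'^0\rangle=b+O(\tau^2)$. Now $g_l$ depends only on $Q_l$, and $a_{l-1}^0$ only on $Q_{l-1}$. So
\[
\EE\langle\phi(x),\phi(x')\rangle=\frac b\Lambda K(p,p')+O(b\tau^2).
\]

\paragraph{Step 2: uniformity over inputs.}
Call layer $l$ \emph{$t$-critical} at $p$ if $|(Q_lu)_i|\le t$ for some $i\le j$. Take a $\zeta$-net of $\cB$ with at most $(5/\zeta)^m$ points. We apply Hoeffding's inequality, treating even and odd layers separately for the inner products. With probability at least $1-\beta/8$, every net point has at most $3n^2\zeta L$ layers that are $2\zeta$-critical, and $\langle\phi,\phi'\rangle$ is within $n\zeta$ of its mean for every pair of net points.

Let $p\in\cB$ and consider its nearest net point. Outside the $2\zeta$-critical layers of that net point, the two points have the same $g_l$, and the layer is not $\zeta$-critical at $p$. Their activations $a_l^0$ differ by at most $\zeta$. So their feature vectors differ by at most $Cn^{3/2}\sqrt\zeta$. Consequently, every $p\in\cB$ has at most $3n^2\zeta L$ layers that are $\zeta$-critical, and
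\begin{equation}\label{eq:ntk}
\langle\phi(x),\phi(x')\rangle=\frac b\Lambda K(Px,Px')+O(b\tau^2)\qquad\text{for all }x,x'\in\cX .
\end{equation}

\paragraph{Step 3: values near the initialization.}
Let $\|w\|\le R$. Let $V_l$ be the change in the weights and biases of layer $l$, and put $V=\sum_l\|V_l\|\le2R/\alpha$. Define $u_0=u(x)$ and $u_l=Q_l^\top D(a_l)$. Then $z_l=E(Q_lu_{l-1})+V_l\bar a_{l-1}$. As long as $\|u_{l-1}\|\le3$,
\begin{equation}\label{eq:stream}
u_l-u_{l-1}=Q_l^\top E_0^\top\bigl([z_l]_+-[E(Q_lu_{l-1})]_+\bigr),
\end{equation}
and this vector has norm at most $\sqrt2\|V_l\|\|\bar a_{l-1}\|$. Induction on $l$ gives
\begin{equation}\label{eq:close}
\|\bar a_l\|\le7\sqrt n,\qquad\|u_l-u_0\|+\|z_l-z_l^0\|\le C\sqrt n\,V<\zeta_0/2 .
\end{equation}
If layer $l$ is not $\zeta$-critical, then $z_l$, $E(Q_lu_{l-1})$ and $z_l^0$ have the same signs. In that case \eqref{eq:stream} gives $\langle e_n,u_l-u_{l-1}\rangle=\langle g_l,V_l\bar a_{l-1}\rangle$. Now
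\[
f_\theta(x)=\alpha\sum_{l=1}^L\langle e_n,u_l-u_{l-1}\rangle+V_{L+1}\bar a_L,\qquad\langle w,\phi(x)\rangle=\alpha\sum_{l=2}^L\langle g_l,V_l\bar a_{l-1}^0\rangle .
\]
The non-critical layers $2\le l\le L$ contribute at most $C\alpha\sqrt nV^2$ to the difference. Each of the remaining layers, of which there are at most $3n^2\zeta L+2$, contributes at most $C\alpha\sqrt n\|V_l\|$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:val}
\sup_{x\in\cX}|f_\theta(x)-\langle w,\phi(x)\rangle|\le C\sqrt n\,R^2/\alpha+Cn^{3/2}R\sqrt\zeta\le\tau^2 .
\end{equation}

\paragraph{Step 4: gradients near the initialization.}
With probability at least $1-\beta/8$, all entries $(Q_l)_{i,m+1}$ have modulus at least $\zeta_1$. Such an entry is the value at $p=0$ of the affine function $p\mapsto(Q_lu)_i$. If this function has modulus at most $\zeta_0$ somewhere on $\cB$, its gradient has norm at least $\zeta_1/4$. So the points of $\cB$ that have a $\zeta_0$-critical layer lie in a union $\cE$ of at most $nL$ slabs of width $8\zeta_0/\zeta_1=\omega$.

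Let $x\in\cX$ with $Px\notin\cE$, and let $\|w\|\le R$. By \eqref{eq:close}, every preactivation is nonzero and has its initial sign. Writing $W_l$ for the weight matrices, the gradient of $f_\theta(x)$ in layer $l\le L$ is $\alpha\tilde g_l\bar a_{l-1}^\top$, where
\[
\tilde g_L=\Sigma_LW_{L+1}^\top/\alpha,\qquad\tilde g_{l-1}=\Sigma_{l-1}W_l^\top\Sigma_l\,\tilde g_l .
\]
Exactly one unit of each mirrored pair is active, so $\Sigma_lE_0$ has orthonormal columns. Hence the initial matrix
\[
\Sigma_{l-1}(W_l^0)^\top\Sigma_l=(\Sigma_{l-1}E_0)\,Q_{l-1}Q_l^\top\,(\Sigma_lE_0)^\top
\]
has operator norm $1$ and maps $g_l$ to $g_{l-1}$. It follows that $\|\tilde g_l-g_l\|\le\exp(V)-1\le2V$. Using \eqref{eq:close}, and bounding the layers $1$ and $L+1$ directly,
\begin{equation}\label{eq:grad}
\|\nabla_wf_\theta(x)-\phi(x)\|\le C\sqrt n\,(V+L^{-1/2})\le\tau^2/n .
\end{equation}

\paragraph{Step 5: one gradient step.}
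In the rescaled parameters, a gradient step reads
\[
w_{t+1}=w_t-\frac1{4b}\avg_{(x',y')\in S_t}\bigl(f_t(x')-y'\bigr)\nabla_wf_t(x') .
\]
By \eqref{eq:grad}, the gradients have norm at most $7\sqrt n$ while $\|w_t\|\le R$. So $R_0+\dots+R_t\le A$ implies, by induction, that $w_0,\dots,w_{t+1}$ all have norm at most $R$. Take the inner product of the update with $\phi(x)$ and apply \eqref{eq:val}, \eqref{eq:grad} and \eqref{eq:ntk}. This gives
\[
f_{t+1}(x)-f_t(x)=-h\avg_{(x',y')\in S_t}\bigl(f_t(x')-y'\bigr)K(Px,Px')+O\bigl(\tau^2(1+R_t)\bigr).
\]
Since $h=j\tau/(4\pi n)$, we have $\tau^2\le4\pi n\tau h$, and \eqref{eq:step} follows. \qed

\end{document}
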